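\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Sharp bounds for decoupling partially prescribed\\ matrix inverse completion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two $n\times n$ block matrices are partially prescribed, the prescribed blocks are invertible, and the other $m$ blocks are to be chosen so that the matrices are inverse to each other. For $n=3$ and $m=7$, Kronewitter showed by computer that the equations can be weakly decoupled, except for the strongly undetermined configurations and one further case.

We remove the further case, prove a converse, and treat every $n\ge3$. If $m\le\min(3n-2,8)$, the equations can be decoupled, with a minimal generating set and regular linear equations in single unknowns, if and only if the configuration is not strongly undetermined. If finitely many expressions in the prescribed blocks may also be inverted, the same criterion holds for all $m\le 3n-2$. The problem then reduces to explicit formulas, compatibility conditions, and at most one equation $x-\lambda x\mu=\nu$.

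Both bounds on $m$ are best possible for every $n\ge3$, and the one equation cannot always be avoided. The proofs use no computer.
\end{abstract}

\tableofcontents

\section{The problem}

Some blocks of two square block matrices $A$ and $B$ are given, and we want to choose the others so that
\begin{equation}\label{inv}
AB=I\quad\text{and}\quad BA=I.
\end{equation}
Work on this question has mostly concerned $2\times2$ block matrices; see \cite{FM,BLJW,LW}. The problem in \cite{BLJW} reduces to a Riccati equation, a fact which Helton and Stankus \cite{HS} rederived for invertible data with noncommutative Gr\"obner bases. Kronewitter \cite{K} used such bases to classify the $3\times3$ problems with seven unknown blocks. His theorem is the closest earlier result and, to our knowledge, has not been extended.

\subsection{A sample problem}

The exceptional case of Kronewitter's theorem is
\begin{equation}\label{bad}
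A=\begin{pmatrix}k_1&k_2&k_3\\k_4&k_5&k_6\\u_1&u_2&u_3\end{pmatrix},\qquad
B=\begin{pmatrix}k_7&k_8&u_4\\k_9&u_5&k_{10}\\k_{11}&u_6&u_7\end{pmatrix},
\end{equation}
with the $k_i$ known and invertible. Can some of the $u_i$ be found from equations in one unknown each, and the rest by substitution? His computation left this undecided. We answer it in Section~\ref{sec:sample}.

\subsection{The general problem}

Throughout, $\F$ is an infinite field, $n\ge3$, and $A=(a_{ij})$, $B=(b_{ij})$ are $n\times n$ arrays of distinct noncommuting letters. Of these letters, $m$ are {\bf unknowns} $u_1,\dots,u_m$ and the rest are {\bf known}. Let $\Lambda$ be the free $\F$-algebra on the known letters $k$ and on further letters $k^{-1}$. We write $\Lambda\langle u_1,\dots,u_i\rangle$ for the free algebra on these letters and $u_1,\dots,u_i$.

The problem is described by the ideal $\I$ of $\Lambda\langle u_1,\dots,u_m\rangle$ generated by the entries of $AB-I$ and $BA-I$ and by all $kk^{-1}-1$ and $k^{-1}k-1$. A {\bf solution of size $N$} assigns $N\times N$ matrices over $\F$ to the letters so that $\I$ vanishes.

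One may also wish to assume that some $g\in\Lambda$ is invertible, as is done for Schur complements in \cite[Theorem 2]{K}. We then add a letter $g^{-1}$ to $\Lambda$ and add $gg^{-1}-1$ and $g^{-1}g-1$ to $\I$. The result of finitely many such steps is an {\bf extension} of the problem, provided it still has a solution. The extension is {\bf scalar} if it has a solution of size 1.

In any extension a solution is determined by the value of $A$. The solutions of size $N$ form a Zariski open subset of the space of $nN\times nN$ matrices. For a scalar extension this subset is dense for every $N$.

\section{The solution}

We use the solution forms of \cite[Section 2]{K}, with conditions which ensure that the equations really constrain the unknowns.

\subsection{Triangular solutions}

\begin{defn}\label{def:eff}
A polynomial $f\in\I$ is {\bf effective in} an unknown $u$ if, at some solution, $f$ can be made nonzero by changing the value of $u$ alone. A problem is {\bf effectively backsolvable} if its unknowns can be numbered so that, for each $i$, some $f_i\in\I\cap\Lambda\langle u_1,\dots,u_i\rangle$ is effective in $u_i$.
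\end{defn}

Weak formal backsolvability in \cite{K} asks only that $u_i$ occur in $f_i$. The useless choice $f_i=(kk^{-1}-1)u_i$ meets that demand, so no converse theorem is possible without a nondegeneracy condition. Remark~\ref{rem:fox} translates ours into the language of ideals.

\subsection{Decoupled solutions}

\begin{defn}\label{def:dec}
Select some unknowns $x_1,\dots,x_j$, called {\bf principal}. A finite generating set $G$ of $\I$ is {\bf essentially decoupled} if no proper subset of $G$ generates $\I$ and $G$ consists of
\begin{enumerate}
\item a set $G_0\subset\Lambda$ of compatibility conditions on the knowns;
\item for each $i\le j$, a nonempty set $G_i\subset\Lambda\langle x_i\rangle\setminus\Lambda$;
\item for each other unknown $u$, a {\bf singleton} $u-g_u$ with $g_u\in\Lambda\langle x_1,\dots,x_j\rangle$;
\item a set $G^*$ of compatibility conditions on the unknowns.
\end{enumerate}
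It is {\bf formally decoupled} if, in addition, $G^*=\emptyset$. It is {\bf regular} if each $G_i$ contains a linear polynomial
\begin{equation}\label{reg}
\sum_r\lambda_r x_i\mu_r-\nu\qquad(\lambda_r,\mu_r,\nu\in\Lambda)
\end{equation}
such that $\sum_r\lambda_r\mu_r$ is nonzero at some solution of size 1.
\end{defn}

The first two notions are the strong versions in \cite[Definition 2.2]{K}. The weak versions omit minimality. We allow $j=0$; in that case any singleton may be regarded as the equation of a principal unknown. Singletons and the polynomials \eqref{reg} are effective. Hence a problem with a regular essentially decoupled generating set is effectively backsolvable.

\subsection{A sample answer}\label{sec:sample}

In \eqref{bad}, put $s_1=k_4-k_6k_3^{-1}k_1$ and $s_2=k_5-k_6k_3^{-1}k_2$. The first two rows of $AB=I$ and the second row of $BA=I$ give
\begin{gather*}
s_1u_4=-s_2k_{10},\qquad s_2u_5=1-s_1k_8,\\
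u_6=-k_3^{-1}(k_1k_8+k_2u_5),\qquad u_7=-k_3^{-1}(k_1u_4+k_2k_{10}),\\
u_i=k_{10}^{-1}(\delta_{2i}-k_9k_i-u_5k_{3+i})\qquad(i=1,2,3).
\end{gather*}
By Lemma~\ref{lem:min} below, these equations belong to a regular essentially decoupled generating set with principal unknowns $u_4$ and $u_5$.

\section{Main results on $n\times n$ matrix inverse completion problems}

\subsection{Configurations and symmetries}

A {\bf configuration} is a choice of the unknown entries. Three operations preserve all the notions above:
\begin{itemize}
\item replacing $(A,B)$ by $(\Pi^{-1}A\Psi,\Psi^{-1}B\Pi)$, where $\Pi,\Psi$ are permutation matrices;
\item exchanging $A$ and $B$;
\item transposing both arrays and reversing the order of all products.
\end{itemize}
We will apply statements in all their symmetric forms.

\subsection{Strongly undetermined configurations}

A {\bf line} is a row or column of $A$ or $B$. The rows of either matrix and the columns of the other are {\bf opposite}. Thus \eqref{inv} has one equation for each pair of opposite lines. A line is {\bf known} if all its entries are known, and {\bf blank} if all are unknown. Following \cite{K}, a configuration is {\bf strongly undetermined} if two opposite lines are blank.

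\subsection{Problems with invertible known blocks}

Theorem 1 of \cite{K} concerns $n=3$, $m=7$, and configurations which are not strongly undetermined. It says that these can be weakly essentially decoupled, except possibly for \eqref{bad} and its permutations, which are weakly formally backsolvable. Nondegeneracy is tested there against three iterations of a Gr\"obner basis algorithm.

\begin{thm}\label{thm1}
Let $n\ge3$ and $m\le\min(3n-2,8)$. The following are equivalent.
\begin{enumerate}
\item[(a)] The configuration is not strongly undetermined.
\item[(b)] $\I$ has a regular essentially decoupled generating set.
\item[(c)] The problem is effectively backsolvable.
\end{enumerate}
For every $n\ge3$, some configuration with $m=\min(3n-2,8)+1$ satisfies (a) but not (c).
\end{thm}

In a minimal generating set, no member involving an unknown lies in the ideal generated by $G_0$. So (b) gives the compatibility $\ell$-nondegeneracy of \cite{K} for every $\ell$.

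\subsection{Problems with further invertibility assumptions}

When extensions are allowed, the range of $m$ grows with $n$ and the answer becomes simpler.

\begin{thm}\label{thm2}
Let $n\ge3$ and $m\le3n-2$. The following are equivalent.
\begin{enumerate}
\item[(a)] The configuration is not strongly undetermined.
\item[(b)] Some scalar extension has a regular formally decoupled generating set with at most one principal unknown $x$. If $x$ is present, its polynomial \eqref{reg} has the form $x-\lambda x\mu-\nu$.
\item[(c)] Some extension is effectively backsolvable.
\end{enumerate}
If (a) holds and at least one line is known, no principal unknown is needed in (b).

The result is sharp in two ways for every $n\ge3$. Some configuration with $m=3n-1$ satisfies (a) but not (c). If the unknowns are the diagonal entries of $A$ and $B$, no extension can be decoupled without a principal unknown.
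\end{thm}

\subsection{Numerical solutions}

Given numerical data which satisfy the invertibility assumptions in Theorem~\ref{thm2}(b), one solves at most one equation $x-\lambda x\mu=\nu$, evaluates the singletons, and tests \eqref{inv}. No Riccati equation has to be solved when this linear equation is nonsingular.

\begin{cor}\label{cor}
Let $n\ge3$, $m\le3n-2$ and $N\ge1$. A generic solution of size $N$ is determined by its known blocks if and only if the configuration is not strongly undetermined.
\end{cor}

Here \emph{generic} means in some dense Zariski open set.

\subsection{The strength and limitations of the results}

For $n=3$ both bounds equal seven. The number of unknowns studied in \cite{K} is therefore the largest for which the criterion (a) is correct. For $n\ge4$ the bounds differ, so the additional inverses in Theorem~\ref{thm2} are really needed.

We do not classify the configurations above the two bounds, although Proposition~\ref{pro:rect} gives an obstruction valid for every $m$. Our compatibility conditions are obtained by substitution, and we do not try to put them in a short form.

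\section{Solving the inverse matrix completion problem}

Sections~\ref{sec:back}--\ref{sec:pf2} prove the implications (a)$\Rightarrow$(b), and all extensions in them are scalar. Section~\ref{sec:obs} contains the obstructions.

\subsection{Background and notation}\label{sec:back}

Let $R=\Lambda\langle u_1,\dots,u_m\rangle/\I$, and let $K$ be the image of $\Lambda$ in $R$. For $y,z\in R$ we write $y\equiv z$ if $y-z\in K$. Such congruences may be added, and may be multiplied on either side by elements of $K$. An entry is {\bf explicit} if it lies in $K$.

Let $y\mapsto\bar y$ be the homomorphism from $R$ to the field of commutative rational functions which sends $A$ to a generic $n\times n$ matrix $\bar A$ and $B$ to $\bar A^{-1}$. Inverting $g\in\Lambda$ gives a scalar extension exactly when $\bar g\ne0$.

By Jacobi's identity, a minor of $\bar B$ is, up to sign, the complementary minor of $\bar A$ divided by $\det\bar A$. The minors of $\bar A$ are irreducible and pairwise nonassociate. Since $n\ge3$, two facts follow.
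\begin{itemize}
\item[(F1)] Every minor of $\bar A$ and of $\bar B$ is nonzero.
\item[(F2)] No nontrivial Laurent monomial in the $2n^2$ entries of $\bar A$ and $\bar B$ is constant.
\end{itemize}
An unknown $x$ is {\bf regular} if $\sum\lambda_rx\mu_r\equiv0$ for some $\lambda_r,\mu_r\in K$ with $\sum\bar\lambda_r\bar\mu_r\ne0$.

\subsection{Nondegenerate generating sets}

\begin{lem}\label{lem:min}
Suppose that $K$ and regular unknowns $x_1,\dots,x_j$ generate $R$. Then $\I$ has a regular essentially decoupled generating set with these principal unknowns. It can be chosen to contain any given polynomials \eqref{reg} and singletons from $\I$, one for each unknown. If $j\le1$, it is formally decoupled.
\end{lem}

\begin{proof}
Let $f_i\in\I$ be the polynomial \eqref{reg} for $x_i$, and let $u-g_u\in\I$ be the singletons. Substituting $g_u$ for $u$ in the original generators gives a finite set $H\subset\I\cap\Lambda\langle x_1,\dots,x_j\rangle$ which, with the singletons, generates $\I$.

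Fix a solution of size 1, and let $\partial_i h$ be the commutative partial derivative of $h$ with respect to $x_i$ at that solution. We can choose the solution so that every $\partial_if_i\ne0$. Replace each $h\in H$ by $h-\sum_i(\partial_ih/\partial_if_i)f_i$. The new $H$, the $f_i$ and the singletons generate $\I$.

Neither a singleton nor an $f_i$ lies in the ideal of the other generators. Indeed, changing the value of a nonprincipal unknown violates its singleton and nothing else. Next, work over $\F[\varepsilon]/(\varepsilon^2)$, add $\varepsilon$ to the value of $x_i$, and give each nonprincipal $u$ the value of $g_u$. This violates $f_i$ and nothing else.

A minimal generating subset therefore retains all the $f_i$ and all the singletons. Its other members are sorted into $G_0,\dots,G_j$ and $G^*$. None need go into $G^*$ when $j\le1$.
\end{proof}

\subsection{Lines with one unknown}

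In this subsection some unknowns are {\bf marked}, and every unmarked entry is assumed to be a unit of $K$. A line is {\bf thin} if it has exactly one marked entry. Its {\bf position} is the index of that entry along the line. Two thin rows, or two thin columns, of the same matrix are {\bf twins} if they have the same position.

Suppose row $v$ of $A$ and column $w$ of $B$ are thin, with different positions $k$ and $l$. Their product gives
\begin{equation}\label{link}
a_{vk}b_{kw}+a_{vl}b_{lw}\equiv0.
\end{equation}
Here $b_{kw}$ and $a_{vl}$ are units of $K$, so each of the two marked entries is a polynomial over $K$ in the other. We call opposite thin lines with different positions {\bf linked}.

\begin{lem}\label{lem:twin}
Let columns $w,w'$ of $B$ be twins with position $l$. If $A$ has a thin row with position $k\ne l$, then
\begin{equation}\label{twin}
b_{lw'}\equiv b_{lw}\,b_{kw}^{-1}b_{kw'}.
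\end{equation}
If the thin rows of $A$ have at least two positions other than $l$, then $b_{lw}\mu\equiv0$ for some $\mu\in K$ with $\bar\mu\neq0$.
\end{lem}

\begin{proof}
Let $v$ be the thin row. By \eqref{link}, both $b_{lw}b_{kw}^{-1}$ and $b_{lw'}b_{kw'}^{-1}$ are congruent to $-a_{vl}^{-1}a_{vk}$. This proves \eqref{twin}. Given two positions $k,k'\ne l$, take $\mu=b_{kw}^{-1}b_{kw'}-b_{k'w}^{-1}b_{k'w'}$ and use (F1).
\end{proof}

\begin{lem}\label{lem:cover}
Suppose that every line has a marked entry and that there are no twins. Let $A$ have $n+\alpha$ marked entries and $B$ have $n+\beta$, where $\alpha+\beta\le n-2$. Suppose that each unmarked $d\times d$ submatrix with $d(d-1)\le\max(\alpha,\beta)$ is invertible over $K$. Then $R$ is generated by $K$ and one marked entry $x$, and $x\equiv\lambda x\mu$ for some $\lambda,\mu\in K$ with $\bar\lambda\bar\mu\ne1$.
\end{lem}

\begin{proof}
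By symmetry let $\beta\le\alpha$, so that $2\beta\le n-2$. Among the rows of $A$, and among its columns, at least $n-\alpha\ge2$ are thin. For $B$ the bound is $n-\beta\ge3$.

\emph{Entries in thin lines.} Form the graph of links between the thin rows of $A$ and the thin columns of $B$. As there are no twins, it is a complete bipartite graph with a matching removed. Its sides have at least two and three vertices, so it is connected. The same holds for the thin columns of $A$ and the thin rows of $B$.

The thin columns of $B$ have at least $n-\beta>\beta$ distinct positions, and at most $\beta$ rows of $B$ are not thin. So some marked entry of $B$ lies in both a thin row and a thin column, and it joins the two graphs. Thus, for any marked entry $x$ of a thin line, the algebra $R_1$ generated by $K$ and $x$ contains all entries of all thin lines.

\emph{The other entries.} Suppose $A$ has entries outside $R_1$. Let $d$ be the least positive number of them in a line of $A$, attained by the line $L$. The $d$ lines which cross $L$ at these entries each have at least $d$ marked entries. Hence $\alpha\ge d(d-1)\ge2d-2$.

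There are at least $n-\beta\ge\alpha+2\ge2d$ thin lines opposite to $L$, with distinct positions. Choose $d$ of them whose positions avoid those of the $d$ entries. Their products with $L$ form a linear system for these entries. Its right side is in $R_1$, and its coefficient matrix is an unmarked $d\times d$ submatrix of $B$. So the entries lie in $R_1$, a contradiction. The same argument applies to $B$, and therefore $R_1=R$.

\emph{The equation.} Suppose the first graph has at least six vertices. If $B$ has four or more thin columns, the graph contains a 4-cycle. Otherwise both sides have at least three vertices and it contains a 6-cycle. Let $v_1,w_1,\dots,v_r,w_r$ be such a cycle, with indices modulo $r$. Let row $v_i$ have position $k_i$ and marked entry $x_i$, and let column $w_i$ have position $l_i$. Two uses of \eqref{link} give
\[
x_{i+1}\equiv a_{v_{i+1}l_i}a_{v_il_i}^{-1}\;x_i\;b_{k_iw_i}b_{k_{i+1}w_i}^{-1}.
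\]
Going around the cycle gives $x_1\equiv\lambda x_1\mu$. Since $k_1\ne k_2$, the entry $\bar b_{k_1w_1}$ has exponent one in the Laurent monomial $\bar\lambda\bar\mu$. By (F2), $\bar\lambda\bar\mu\ne1$.

The graph has at least $2n-\alpha-\beta\ge n+2$ vertices, so the only case left is $n=3$, $\alpha=1$, $\beta=0$. Now $n-\alpha>\alpha$, so as before some marked entry $x=a_{vk}$ lies in a thin row and a thin column. All lines of $B$ are thin, and one of its three marked entries $b_{lw}$ has $l\ne k$ and $w\ne v$. We combine \eqref{link} with $b_{lv}x+b_{lw}a_{wk}\equiv0$ to get
\[
x\equiv b_{lv}^{-1}a_{vl}^{-1}\,x\,b_{kw}a_{wk}.
\]
Again (F2) applies.
\end{proof}

\subsection{Proof of decoupling in Theorem \ref{thm1}}

Assume (a) and mark all the unknowns. Call an entry {\bf solved} if it lies in the subalgebra generated by $K$ and all the regular unknowns. A line or matrix is explicit, or solved, if all its entries are. By Lemma~\ref{lem:min} it suffices to show that $A$ and $B$ are solved.

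\subsubsection{Elimination rules}

Let $L$ be a line.
\begin{itemize}
\item[(E1)] Suppose $L$ is explicit outside one position, and an explicit opposite line has a known entry in that position. Then $L$ is explicit. The same holds with ``solved'' in place of ``explicit'' throughout.
\item[(E2)] Suppose $L$ is explicit outside one position, and some opposite line is explicit. Then $L$ is solved.
\item[(E3)] Suppose $L$ is explicit outside two positions, two opposite lines are explicit, and at least one of their four entries in those positions is known. Then $L$ is solved.
\end{itemize}
Rule (E1) is division by a known entry. For the others, let $L$ be a row. In (E2) we have $x\mu\equiv0$, where $\mu$ is an explicit entry, so $x$ is regular. In (E3) we have $x\mu_1+y\mu_2\equiv0$ and $x\mu_3+y\mu_4\equiv0$ with, say, $\mu_2$ known. Then
\[
y\equiv-x\mu_1\mu_2^{-1},\qquad x(\mu_3-\mu_1\mu_2^{-1}\mu_4)\equiv0,
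\]
and $x$ is regular by (F1).

We record three consequences.
\begin{itemize}
\item[(C1)] A line opposite to a known line cannot have exactly one nonexplicit entry, or exactly one unsolved entry.
\item[(C2)] If $A$ is solved and has no blank row, every thin row of $B$ is solved. If $B$ is solved and has no blank column, every thin column of $A$ is solved.
\item[(C3)] If one matrix is explicit and the other has at most four unknowns, both are solved.
\end{itemize}
The first two follow from (E1). In (C3), each unknown of the second matrix lies in a line with at most two unknowns. If there is one, use (E2). If there are two, the explicit matrix has at most $m-2<2n$ unknowns. It then has no two parallel blank lines, so (E3) applies.

Let $m_A$ and $m_B$ count the unknowns of $A$ and $B$. By symmetry let $m_A\le m_B$. Then $m_A\le\min(n,4)$.

\subsubsection{$A$ has a known row and a known column}

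Let $C$ be the set of nonexplicit entries of $B$. By (C3) we may assume $C\ne\emptyset$. By (C1), no line meets $C$ exactly once.

\emph{Case 1: $m_A\le\min(2,n-2)$.} Here $A$ has two known rows and two known columns. By (E3), a line of $B$ with an unsolved entry meets $C$ at least three times. Since $|C|\le8$, at most two rows and two columns of $B$ contain unsolved entries.

Suppose there are such entries. By (C1) they fill a $2\times2$ submatrix. Each of its four lines contains one further element of $C$, and this accounts for all of $C$. No line meets $C$ exactly once, so after a permutation
\[
C=\{b_{ij}:i,j\le3\}\setminus\{b_{33}\},
\]
with $b_{11}$ unsolved. The elimination in (E3), applied to row 3, gives $b_{31}\mu\equiv0$ with $\bar\mu\ne0$. Multiply column 1 by two known rows of $A$ and eliminate $b_{21}$. This gives $\lambda b_{11}+\lambda'b_{31}\equiv0$ with $\lambda,\lambda'\in K$, and $\bar\lambda\ne0$ by (F1). Hence $\lambda b_{11}\mu\equiv0$, so $b_{11}$ is regular. This contradiction shows that $B$ is solved.

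If $m_A=0$ we are done. Otherwise each unknown of $A$ lies in a thin line. So (E2) solves $A$ if $B$ has an explicit row and an explicit column. If it does not, then $|C|\ge2n$, which forces $n=3$, $m_A=1$ and $m_B=6$. In that case every row of $B$, or every column of $B$, has exactly two unknowns and one known entry. Then (E1) solves $A$.

\emph{Case 2: $m_A>\min(2,n-2)$.} Here $m_B\le5$, so $C$ is a $2\times2$ submatrix and $B$ has at most one other unknown.

Suppose $B$ has a known row and a known column. By (C1), either $A$ is explicit or its unknowns form a $2\times2$ submatrix. In the first case (E3) solves the two columns through $C$, using a known row of $A$ and any other row. In the second case $n\ge4$ and $m_A=m_B=4$. Both matrices then have two known rows, and (E3) solves both.

Otherwise $n=3$, $m_A=2$ and $m_B=5$. The row and the column of $B$ which miss $C$ are explicit, so (E2) solves $A$. If the two unknowns of $A$ share a line, then $A$ has two parallel known lines and (E3) solves $B$. If they do not, they lie in thin rows with different positions. The explicit column of $B$ has at most one unknown, so by (E1) one of these rows is explicit. With this row and the known row of $A$, rule (E3) solves $B$.

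\subsubsection{$A$ lacks a known row or a known column}

By symmetry let $A$ have no known column. Then every column of $A$ is thin, $m_A=n\le4$, and $m_B\le4$. By (C3) we may assume that neither matrix is explicit. By (C1), $B$ then has no known row.

\emph{Case 3: $A$ has no known row.} All lines of $A$ are thin, and by (C1) $B$ has no known column either. If there are no twins, Lemma~\ref{lem:cover} applies with $\alpha=0$ and $\beta\le1$. It requires only $1\times1$ inverses, and it shows that all entries are solved.

If there are twins, they are in $B$, and $n=3$, $m_B=4$. As every line of $B$ has an unknown, its unknowns are those of a pair of twin columns and a pair of twin rows. The thin rows of $A$ have three positions, as do its thin columns. So all four unknowns of $B$ are regular by Lemma~\ref{lem:twin}, and (C2) solves $A$.

\emph{Case 4: $A$ has a known row and $n=3$.} By (C1), each column of $B$ with at most one unknown is explicit. If $A$ has a blank row, its other two rows are known, and by (a) $B$ has no blank column. Then (E3) solves $B$ and (C2) solves $A$.

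Otherwise the rows of $A$ have $2$, $1$ and $0$ unknowns. If two columns of $B$ have at most one unknown each, (E2) and (E3) solve $A$. Then (C2) solves the thin rows of $B$. At most one row of $B$ remains, and (C1), applied to the columns, solves it.

In the remaining subcase the columns of $B$ have $2$, $2$ and $0$ unknowns. The known column makes the thin row of $A$ explicit. Then (E3) solves $B$ and (C2) solves $A$.

\emph{Case 5: $A$ has a known row and $n=4$.} Every row of $B$ is thin. Also $B$ has a known column, since otherwise its columns would all be thin and (C1) would make it explicit. The hypotheses of this case are thus preserved by $(A,B)\mapsto(B^T,A^T)$.

Suppose $B$ has a thin column, with unknown $b_{lw}$. By (C1), row $l$ of $B$ is explicit, so (E2) solves $A$. Any other row of $B$ has a position $w'\ne w$. Row $w'$ of $A$ is not blank, since otherwise (E1), with the known entry $b_{lw'}$, would make $A$ explicit. So (E1) solves that row of $B$.

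We may now assume that $B$ has no thin column and, by symmetry, that $A$ has no thin row. The nonzero numbers of unknowns in the rows of $A$ are then $(4)$ or $(2,2)$, and likewise for the columns of $B$. By (a) they are not both $(4)$, so by symmetry let $A$ have $(2,2)$. Since $B$ has at least two known columns, (E3) solves $A$. Then (C2) solves $B$. \qed

\subsection{Proof of decoupling in Theorem \ref{thm2}}\label{sec:pf2}

Assume (a). Choose a scalar extension with as many explicit entries as possible. Further scalar extensions do not change the set of explicit entries. In particular:
\begin{equation}\label{max}
\text{an entry $y$ with $y\mu\equiv0$, $\mu\in K$, $\bar\mu\ne0$, is explicit.}
\end{equation}
By (F1), Gaussian elimination on a square submatrix with explicit entries only inverts elements $g$ with $\bar g\ne0$. We extend further so that all such submatrices are invertible over $K$.

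Mark the nonexplicit entries. If there are none, Lemma~\ref{lem:min} applies with $j=0$. Suppose there are some.

\subsubsection{Every line has a marked entry}\label{sec:lines}

Suppose that marked entries occur in exactly $p$ rows of $A$ and $q$ columns of $B$. If a row of $A$ had $d$ marked entries with $1\le d\le n-q$, its products with $d$ explicit columns of $B$ would make it explicit. So each of the $p$ rows has at least $n+1-q$ marked entries. Likewise each of the $q$ columns has at least $n+1-p$. It follows that $p,q\ge1$ and
\begin{align*}
m&\ge p(n+1-q)+q(n+1-p)\\
&=2n+(p-1)(n-q)+(q-1)(n-p).
\end{align*}
If $p<q$, then $q-1$ and $n-p$ are positive integers with sum at least $n$, so their product is at least $n-1$. The case $p>q$ is symmetric. If $1<p=q<n$, the two products add up to at least $2(n-2)\ge n-1$. Each of these cases gives $m\ge3n-1$. If $p=q=1$, the configuration is strongly undetermined. Hence $p=q=n$.

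The same argument applies to the columns of $A$ and the rows of $B$. Write $n+\alpha$ and $n+\beta$ for the numbers of marked entries of $A$ and $B$. Then $\alpha,\beta\ge0$ and $\alpha+\beta\le n-2$.

\subsubsection{There are no twins}

Let $S$ and $T$ be the sets of positions of the thin rows of $A$ and of the thin columns of $B$. Let $A$ have $r$ thin rows. Counting its marked entries by rows and by columns gives
\begin{equation}\label{count}
n+\alpha\ge r+2(n-r),\qquad n+\alpha\ge r+(n-|S|).
\end{equation}
Thus $|S|\ge n-2\alpha$. Similarly $|T|\ge n-2\beta$, and so $|S|+|T|\ge4$.

Suppose there are twins. By symmetry let them be columns $w,w'$ of $B$ with position $l$. Then $\beta\ge1$. Lemma~\ref{lem:twin} and \eqref{max} give $|S\setminus\{l\}|\le1$. As $r\ge n-\alpha\ge\beta+2\ge3$, the matrix $A$ has twin rows, and the symmetric argument gives $|T|\le2$. All the bounds on $|S|$ and $|T|$ are therefore equalities. We have $S=\{k,l\}$ for some $k\ne l$, and
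\[
\alpha=\beta=(n-2)/2\ge1.
\]
In particular $n\ge4$.

Equality also holds in both parts of \eqref{count}. So some row $i$ of $A$ has exactly two marked entries $a_{ic},a_{ic'}$, the columns $c,c'$ are thin, and $c,c'\notin S$. The thin rows of $B$ have at least $n-2\beta=2$ positions, so one of these positions is some $h\ne i$. By \eqref{twin}, with $A$ and $B$ exchanged,
\[
a_{ic}=\eta\,a_{hc},\qquad a_{ic'}\equiv\eta\,a_{hc'},\qquad\text{where }\eta=a_{ic}a_{hc}^{-1}.
\]
For $t\in\{w,w'\}$, the product of row $i$ of $A$ and column $t$ of $B$ now reads
\[
\eta\,\sigma_t+a_{il}b_{lt}\equiv0,\qquad\text{where }\sigma_t=a_{hc}b_{ct}+a_{hc'}b_{c't}\in K.
\]
The entry $a_{il}$ is a unit of $K$. By (F2), $\bar\sigma_w\ne0$, so we may invert $\sigma_w$ and obtain $b_{lw'}\equiv b_{lw}\sigma_w^{-1}\sigma_{w'}$. Comparison with \eqref{twin} gives
\[
b_{lw}\,\mu\equiv0,\qquad \mu=\sigma_w^{-1}\sigma_{w'}-b_{kw}^{-1}b_{kw'}.
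\]

It remains to check that $\bar\mu\ne0$. We have
\[
\bar\sigma_w\bar b_{kw}\bar\mu\,\det\bar A=\bar a_{hc}D_c+\bar a_{hc'}D_{c'},\qquad
D_e=(\bar b_{kw}\bar b_{ew'}-\bar b_{ew}\bar b_{kw'})\det\bar A.
\]
By Jacobi's identity, $D_c$ and $D_{c'}$ are, up to sign, minors of $\bar A$ of order $n-2\ge2$. They are irreducible, so the variable $\bar a_{hc'}$ does not divide $\bar a_{hc}D_c$. Hence $\bar\mu\ne0$. By \eqref{max} the marked entry $b_{lw}$ is explicit, a contradiction.

\subsubsection{The principal unknown}

All the hypotheses of Lemma~\ref{lem:cover} now hold. That lemma and Lemma~\ref{lem:min} give (b). If some line is known, Section~\ref{sec:lines} shows that no entry is marked, so no principal unknown is needed. \qed

\subsection{Obstructions}\label{sec:obs}

The first obstruction is a low rank perturbation which changes only unknown blocks. Its size condition is the one suggested by the nullity theorem \cite{G,FM}.

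\begin{pro}\label{pro:rect}
Let $I_1,I_2,J_1,J_2\subset\{1,\dots,n\}$ satisfy
\[
|I_1|+|J_1|=|I_2|+|J_2|=n+1.
\]
Suppose that the entries of $A$ in $I_1\times I_2$ and those of $B$ in $J_1\times J_2$ are unknown. Then no extension is effectively backsolvable, and a generic solution is not determined by its known blocks.
\end{pro}

\begin{proof}
Fix an extension and a size $N$ for which it has solutions. Take a solution at which every square block submatrix of $A$ is invertible. Such solutions form a dense open set.

The complement $I_1^c$ has $|J_1|-1$ elements. So there is a block column $p'$, supported on $J_1$ and with one block equal to the identity, such that $p=Ap'$ is supported on $I_1$. The blocks $p'_j$ for $j\in J_1$ and $p_i$ for $i\in I_1$ are all invertible. Indeed, if $p'_j\xi=0$ or $p_i\xi=0$ with $\xi\ne0$, then $p'\xi\ne0$ gives a kernel vector of the square submatrix $A[I_1^c,J_1\setminus\{j\}]$ or $A[I_1^c\cup\{i\},J_1]$. In the same way there are block rows $q'$ and $q=q'A$, supported on $J_2$ and $I_2$, with invertible blocks there.

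For an $N\times N$ matrix $H$ with $1+qp'H$ invertible, the Woodbury formula gives
\[
(A+pHq)^{-1}=B-p'H'q',\qquad H'=H(1+qp'H)^{-1}.
\]
This is a solution which differs from the first only inside the two rectangles. The matrix $H'$ takes every value for which $1-qp'H'$ is invertible. Thus each unknown in the rectangles runs through a Zariski dense set of matrices, while all letters outside them stay fixed. This proves the last assertion.

Now number the unknowns in any way, and let $u_i$ be the first one in the rectangles. Let $f\in\I\cap\Lambda\langle u_1,\dots,u_i\rangle$. At our solution, $f$ vanishes for a dense set of values of $u_i$, hence for all values. By density the same is true at every solution. So $f$ is not effective in $u_i$.
\end{proof}

The second obstruction disappears after an extension, by Theorem~\ref{thm2}.

\begin{pro}\label{pro:nine}
Let $n\ge4$, and let the unknowns be the nine entries $b_{ij}$ with $i,j\le3$. The unextended problem is not effectively backsolvable.
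\end{pro}

\begin{proof}
By symmetry it suffices to show that no $f\in\I\cap\Lambda\langle b_{11}\rangle$ is effective in $b_{11}$. We expand the knowns about a point at which $b_{11}$ has a pole.

\emph{Coordinates.} A dense open set of solutions of each size is given by
\begin{equation}\label{par}
B=\begin{pmatrix}W^{-1}&P\\Q&V+QWP\end{pmatrix},\quad
A=\begin{pmatrix}W+WPV^{-1}QW&-WPV^{-1}\\-V^{-1}QW&V^{-1}\end{pmatrix},
\end{equation}
where
\[
W=\begin{pmatrix}I&y\\0&1\end{pmatrix}\begin{pmatrix}Z&0\\0&w\end{pmatrix}\begin{pmatrix}I&0\\y'&1\end{pmatrix}.
\]
Here $W$ has $3\times3$ blocks and $Z=(z_{ij})$ has $2\times2$ blocks. Note that $b_{11}=(Z^{-1})_{11}$, and that the formulas for the knowns do not involve $Z^{-1}$.

Take the scalar base point at which $Z=0$ and all entries of $y,y',w$ are 1. All entries of $W$ are then 1. Each known entry in \eqref{par} becomes a nonzero rational function of $P,Q,V$. Choose scalar values of these, with $V$ invertible, which make all known entries nonzero.

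Let $z$ be the list of $n^2$ noncommuting variables which measure the displacement of $Z,y,y',w,P,Q,V$ from this point. It includes the $z_{ij}$. The knowns and their inverses are formal power series in $z$.

\emph{A normal form.} Let $\Gamma$ be the algebra generated by $z$ and the entries of a $2\times2$ matrix $T=(t_{ij})$, subject to $ZT=TZ=I$. Normal forms for such algebras go back to Cohn \cite{C}, and we check the one we need. Use the rules
\[
z_{i2}t_{2j}\to\delta_{ij}-z_{i1}t_{1j},\qquad t_{i2}z_{2j}\to\delta_{ij}-t_{i1}z_{1j}.
\]
They decrease words in the order by length and then by the sum of subscripts. The only overlaps are $z_{i2}t_{22}z_{2j}$ and $t_{i2}z_{22}t_{2j}$. Both reductions of the first lead to
\[
z_{ij}-\delta_{i1}z_{1j}-\delta_{1j}z_{i1}+z_{i1}t_{11}z_{1j},
\]
and the second is symmetric. By Bergman's diamond lemma \cite{B}, the words containing no left side of a rule form a basis of $\Gamma$. No left side is a word in $z$ and $t_{11}$. So the words in $z$ and $t_{11}$ are linearly independent.

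\emph{Vanishing of $f$.} Grade $\Gamma$ by $\deg z=1$ and $\deg t_{ij}=-1$. Let $\widehat\Gamma$ be the ring of series $\sum_{d\ge d_0}\gamma_d$, with $\gamma_d\in\Gamma$ of degree $d$ and $d_0$ any integer. With $Z^{-1}=T$, the formulas \eqref{par} give mutually inverse matrices over $\widehat\Gamma$ whose known entries are invertible. Hence $\I$ vanishes there.

Let $\tilde f(z,x)$ be the formal series obtained from $f$ by expanding the letters of $\Lambda$ and writing a new variable $x$ for $b_{11}$. Then $\tilde f(z,t_{11})=0$ in $\widehat\Gamma$. The degree of $\tilde f$ in $x$ is bounded, so each homogeneous component of this identity involves finitely many words. These are independent, so $\tilde f=0$.

Finally, use $N\times N$ blocks in \eqref{par}, and evaluate $f$ with an arbitrary matrix $X$ in place of $b_{11}$. The result is a matrix of rational functions in the entries of $z$ and $X$, defined at the origin. Its Taylor series is obtained from $\tilde f$, so it is identically zero. By density, $f$ vanishes for every $X$ at every solution.
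\end{proof}

The third obstruction uses evaluation on block triangular matrices, a standard device in noncommutative function theory \cite{KV}.

\begin{pro}\label{pro:diag}
Let the unknowns be the diagonal entries of $A$ and $B$. In no extension does $\I$ contain a polynomial $u-g$ with $u$ unknown and $g\in\Lambda$.
\end{pro}

\begin{proof}
The solutions of some size form a dense open set. So there is a block matrix $M$, with inverse $M'$, such that both $(M,M')$ and $(M',M)$ are solutions. For $t\in\F$ put
\[
a_{ij}=\begin{pmatrix}M_{ij}&t\delta_{ij}I\\0&M'_{ij}\end{pmatrix},\qquad
b_{ij}=\begin{pmatrix}M'_{ij}&-t\delta_{ij}I\\0&M_{ij}\end{pmatrix}.
\]
These satisfy \eqref{inv}. The known blocks are those of the direct sum of the two solutions, so they satisfy all the invertibility assumptions and do not depend on $t$. Every unknown does depend on $t$.
\end{proof}

\subsection{End of the proofs}

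In both theorems we have proved (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) was noted after Definition~\ref{def:dec}. A strongly undetermined configuration satisfies the hypothesis of Proposition~\ref{pro:rect} with $(|I_1|,|I_2|)=(1,n)$ or $(n,1)$. This proves (c)$\Rightarrow$(a).

Now let the unknowns be $n-1$ entries of one row of $A$ and two whole columns of $B$. There are $3n-1$ of them. The configuration is not strongly undetermined, since $A$ has no blank line. Proposition~\ref{pro:rect} applies with $(|I_1|,|I_2|)=(1,n-1)$. This shows that the bound in Theorem~\ref{thm2} is sharp, and that the bound in Theorem~\ref{thm1} is sharp for $n=3$. Proposition~\ref{pro:nine} shows that the latter is sharp for $n\ge4$. Proposition~\ref{pro:diag} gives the last assertion of Theorem~\ref{thm2}.

For Corollary~\ref{cor}, assume (a) and take the extension in Theorem~\ref{thm2}(b). Consider its solutions of size $N$ at which $X\mapsto X-\lambda X\mu$ is invertible, or all its solutions of size $N$ if there is no principal unknown. They form an open set. The set is nonempty, since it contains a suitable solution of size 1 tensored with the identity. On it, the knowns determine $x$ and then all the other unknowns. The converse is part of Proposition~\ref{pro:rect}. \qed

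\begin{rem}\label{rem:fox}
For the unextended problem, effectiveness is an exact form of the compatibility nondegeneracy in \cite{K}. Put $\Lambda'=\Lambda\langle u_1,\dots,u_{i-1}\rangle$. Then $f\in\I\cap\Lambda'\langle u_i\rangle$ is effective in $u_i$ if and only if it is not in the ideal generated by $\I\cap\Lambda'$. Nothing above depends on this.

The ``only if'' part is clear. For the other part we use a recent theorem of Fox \cite[Theorem 2.5]{F}. Invert, over a free algebra, finitely many square affine pencils, each of whose linear coefficients span the full matrix space. Then every nonzero element of the resulting algebra is nonzero in some finite dimensional representation. This applies to $R$, because inverting an entry of $A^{-1}$ is equivalent to inverting the complementary submatrix of $A$.

Suppose $f$ is not effective. Then neither is its part of degree $d$ in $u_i$ ever made nonzero; we view that part as an element of $(\Lambda')^{\otimes(d+1)}$. Evaluate it on a direct sum of $d+1$ solutions, with $u_i$ an arbitrary block superdiagonal matrix. This shows that it vanishes under every tensor product of $d+1$ solutions. By Fox's theorem it vanishes in $(\Lambda'/(\I\cap\Lambda'))^{\otimes(d+1)}$, which proves the claim.
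\end{rem}

\section{Conclusion}

For every $n\ge3$, a pair of opposite blank lines is the only obstacle to regular decoupling when there are at most $\min(3n-2,8)$ unknown blocks. If expressions in the knowns may be inverted, it is the only obstacle up to $3n-2$ unknown blocks, and one principal unknown suffices. Each statement fails with one more unknown. For $n=3$ this completes the classification in \cite{K}. Above these bounds other obstructions appear, and describing all of them remains open.

\end{document}
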